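# Efficient Learning of Gaussian Process Hyperparameters Under Unknown Lengthscales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process models are usually fitted by gradient descent on the negative log marginal likelihood. This objective is nonconvex, and existing recovery guarantees for stochastic gradient descent (SGD) treat the lengthscales as known. We remove that restriction for Matérn kernels of any fixed smoothness, in any dimension, with scattered inputs. Once the inputs are sufficiently dense, the negative population gradient points toward the truth throughout any given compact convex parameter set, jointly in the noise variance, the signal variance and a full matrix of lengthscales. In dimension at least four, the marginal likelihood of a single dataset therefore has exactly one stationary point, with probability tending to one. Minibatch SGD attains the optimal error for its batch size in logarithmically many steps from any initialization. In contrast, we construct correctly specified models with arbitrarily many unevenly placed inputs whose population loss has a suboptimal local minimum. The proof transfers a sign argument from truncated survival analysis to the frequency domain.

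## 1 Introduction

A Gaussian process (GP) makes useful predictions only after its hyperparameters have been chosen. The standard choice maximizes the marginal likelihood (Rasmussen and Williams, 2006). This objective can have several local optima, so practitioners restart the optimizer from many points (De Ath et al., 2021).

The *lengthscales* are the hardest hyperparameters to analyze. The signal and noise variances enter the covariance matrix linearly and leave its eigenvectors fixed. A lengthscale does neither. Yet lengthscales determine which inputs matter, and a Matérn kernel with one lengthscale per coordinate is a default in Bayesian optimization (Snoek et al., 2012). Learning them can fail even when the model is correct.

**Example 1 (A misleading design).** Twelve equally spaced sensors and one distant, closely spaced pair measure a rapidly varying signal. The pair reveals a steep slope. A model whose lengthscale is too long can explain this slope by inflating the signal variance. The twelve other readings then look too similar to one another, which favors a still longer lengthscale. Theorem 3 shows that this feedback creates a bad local optimum, even with infinitely many repetitions of the experiment.

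Spatial statistics has a detailed theory of which Matérn parameters can be estimated (Zhang, 2004; Anderes, 2010; Tang et al., 2021). It concerns global maximizers or specially built estimators, and does not say what a local optimizer finds. In machine learning, Chen et al. (2022) proved that minibatch SGD recovers variance parameters when the lengthscale is known. They left learning the lengthscale as an open problem. Appendix A discusses both lines of work.

**Our contributions.** We solve this problem for the Matérn family. Our starting point is an idea of Zilberstein et al. (2026) for truncated and censored Cox regression. If an exponential rate is monotone in a linear predictor, the expected score has the sign of the error in that predictor. Averaging over covariates then controls the direction of the gradient without convexity. We use frequencies as the covariates, and show that the sign survives noisy sampling at scattered inputs.

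The result is a global inequality for the population gradient (Theorem 1). It implies that the observed marginal likelihood has a unique stationary point with high probability (Theorem 2). One realization of the process suffices when $d\ge4$, and a sufficiently large constant number suffices when $d\le3$. The inequality also gives global convergence of minibatch SGD, even when all batches come from the same realization (Corollary 1). To our knowledge, these are the first global recovery guarantees for gradient-based learning of lengthscales from scattered inputs.

We then show that the error rates are optimal (Proposition 1) and that some condition on the inputs is necessary (Theorem 3).

Our guarantees assume a correctly specified model with known smoothness. They require a number of inputs above a threshold that we do not make explicit and that may grow quickly with the dimension. We do not cover the squared exponential kernel, which Chen et al. also consider.

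## 2 Preliminaries

Fix a dimension $d\ge1$ and a smoothness $\nu>0$, and let $s=\nu+d/2$. A parameter is a triple $\theta=(\tau,\alpha,B)$, where $\tau,\alpha>0$ and $B$ is a positive definite $d\times d$ matrix. Define

$$z_\theta(\omega)=\alpha+\omega^\top B\omega,\qquad f_\theta=z_\theta^{-s},\qquad k_\theta(x)=\int_{\mathbb R^d}e^{i\omega^\top x}f_\theta(\omega)\,d\omega .$$

This is the Matérn kernel in the coordinates of its defining differential equation (Lindgren et al., 2011). A change of variables gives

$$k_\theta(x)=\sigma^2\mathcal M_\nu\big(\sqrt{\alpha\,x^\top B^{-1}x}\big),\qquad \sigma^2=\frac{\pi^{d/2}\Gamma(\nu)}{\Gamma(s)}\,\alpha^{-\nu}(\det B)^{-1/2},$$

where $\mathcal M_\nu$ is the Matérn correlation function. Thus $(\alpha,B)$ is a smooth reparametrization of the signal variance $\sigma^2$ and the matrix $B/\alpha$ of squared lengthscales. The parameter $\tau$ is the noise variance.

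A *design* is a list of inputs $x_1,\dots,x_n\in[0,1]^d$. Its covariance matrix is $K_\theta=(k_\theta(x_j-x_l))_{j,l}+\tau I$.

**Assumption 1 (Correct specification).** The true parameter $\theta^*$ lies in a compact convex set $\Theta$ of parameters. Given the design, we observe $R\ge1$ independent vectors $y_1,\dots,y_R\sim\mathcal N(0,K_*)$, where $K_*=K_{\theta^*}$.

Ordinary GP regression has $R=1$. The set $\Theta$ may lie in a subspace. Diagonal $B$ gives one lengthscale per coordinate, and scalar $B$ gives the isotropic kernel.

The negative log marginal likelihood and its population version are

$$\widehat F(\theta)=\frac12\log\det K_\theta+\frac1{2R}\sum_{r=1}^R y_r^\top K_\theta^{-1}y_r,\qquad F(\theta)=\mathbb E\,\widehat F(\theta).$$

We call $\theta\in\Theta$ *stationary* for $\widehat F$ if $\langle\nabla\widehat F(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$, and likewise for $F$. This includes all critical points, in any smooth parametrization, and all local minima on the boundary.

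The three blocks of $\theta$ are learned at different speeds. Set

$$\Lambda=n^{1/(2s)},\qquad N=\Lambda^d,\qquad J=\begin{cases}1,&d\le3,\\ \log n,&d=4,\\ \Lambda^{d-4},&d\ge5.\end{cases}$$

Here $\Lambda$ is the order of the highest frequency visible above the noise. For large $n$ we have $1\le J\le N=o(n)$. For a direction $v=(v_\tau,v_\alpha,v_B)$ with $v_B$ symmetric, write $|v|$ for its Euclidean norm and define

$$\|v\|_n^2=n\,v_\tau^2+J\,v_\alpha^2+N\|v_B\|_F^2,\qquad z_v(\omega)=v_\alpha+\omega^\top v_B\,\omega .$$

We also write $\rho(\omega)=(1+|\omega|^2)^{-1}$.

**Definition 1 (Regular design).** Fix a square-integrable probability density $p$ on $[0,1]^d$, with characteristic function $\hat p$. Let $\hat\mu(\xi)=\frac1n\sum_je^{i\xi^\top x_j}$. The design is *regular* if

$$\int|\hat\mu(\xi)-\hat p(\xi)|^2\rho(\xi/\Lambda)^s\,d\xi\le\frac1{\log n}.$$

Throughout, $c,C,n_0$ are positive constants depending only on $(d,\nu,p,\Theta)$, and we assume $n\ge n_0$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform over $\theta,\theta^*\in\Theta$ and regular designs. By compactness, $c\rho^s\le f_\theta\le C\rho^s$, and hence $cK_*\preceq K_\theta\preceq CK_*$.

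**Lemma 1 (Random designs are regular).** *Inputs drawn independently from $p$ form a regular design with probability at least $1-\exp(-cn/(N\log n))$.*

The density $p$ need not be smooth or bounded below.

## 3 Main results

In this section the design is regular. We first note that no amount of data makes the loss convex.

**Example 2 (Loss of convexity).** Direct differentiation gives

$$\partial_\tau^2F(\theta)=\operatorname{tr}(K_\theta^{-3}K_*)-\tfrac12\operatorname{tr}(K_\theta^{-2}).$$

For every design, this is negative whenever $K_\theta\succ2K_*$.

**Proof overview.** Suppose, only for motivation, that we observed independent Fourier coefficients of the signal. Their squared moduli would be exponential variables with rates $z_\theta(\omega)^s$. With $\Delta=\theta-\theta^*$, frequency $\omega$ would contribute

$$\frac{s\,z_\Delta(\omega)}{z_\theta(\omega)}\left[\Big(\frac{z_\theta(\omega)}{z_{\theta^*}(\omega)}\Big)^s-1\right]\ge0$$

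to $\langle\nabla F(\theta),\Delta\rangle$. This is the sign argument of Zilberstein et al. (2026), with linear predictor $z_\theta(\omega)$.

Sampling mixes frequencies. In the exact gradient, the two factors are evaluated at *different* frequencies, where their signs may disagree. We describe the mixing by a nonnegative measure on pairs of frequencies and bound it in Lemmas 2–4. Lemmas 5 and 6 then recover the sign, which gives Theorem 1. A uniform bound on fluctuations (Lemma 7) carries the result over to the observed likelihood and to SGD. All proofs are in Appendix B.

### 3.1 How sampling mixes frequencies

Fix $\theta$ and write $K=K_\theta$, $f=f_\theta$. For a bounded real function $u$, define

$$e_\omega=(e^{i\omega^\top x_j})_{j\le n},\qquad a_\omega=\sqrt{f(\omega)}\,K^{-1/2}e_\omega,\qquad T(u)=\int u(\omega)\,a_\omega a_\omega^*\,d\omega .$$

The Hermitian matrix $T(u)$ is the change in the whitened covariance when $f$ is replaced by $(1+u)f$. The map $T$ preserves order, and $T(1)=I-\tau K^{-1}\preceq I$. In particular, $\|T(u)\|_{\rm op}\le\sup|u|$.

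Let $P$ be the symmetric measure with density $|a_\omega^*a_{\omega'}|^2$. Its marginal density is $q(\omega)=a_\omega^*T(1)a_\omega$, which is at most $w(\omega):=|a_\omega|^2$. With $\langle X,Y\rangle=\operatorname{tr}(XY)$, we have

$$\langle T(g),T(h)\rangle=\iint g(\omega)h(\omega')\,dP,\qquad \|T(g)\|_F^2\le\int g^2w. \tag{1}$$

The inequality follows from Cauchy–Schwarz. Our first bound says that no frequency has a large weight.

**Lemma 2.** *We have $w\le C\min\{1,n\rho^s\}$. Consequently, $\int w\le CN$ and $\int\rho^2w\le CJ$. If $d\le4$, then also $\int\rho w=o(\sqrt{NJ})$.*

In the other direction, a regular design retains a constant fraction of the information at each scale up to $\Lambda$.

**Lemma 3.** *For $1\le\lambda\le\Lambda$, the matrix $T(\mathbf 1\{|\omega|\le\lambda\})$ has at least $c\lambda^d$ eigenvalues that are at least $c$. Consequently, $\int q\ge cN$ and $\|T(\rho)\|_F^2\ge cJ$.*

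The total mass of $P$ is therefore of order $N$. The next lemma shows that a function varying on the scale $\Lambda$ takes nearly the same value at the two paired frequencies. Write

$$\mathcal E(u)=\iint(u(\omega)-u(\omega'))^2\,dP .$$

**Lemma 4.** *Uniformly over functions $u$ with $|u|\le1$ and Lipschitz constant at most $1/\Lambda$, we have $\mathcal E(u)=o(N)$.*

### 3.2 Connecting to the marginal likelihood

Let $\Delta=\theta-\theta^*$, and define the positive functions

$$b_1=\frac{s}{z_\theta},\qquad b_2=s\,z_\theta^s\int_0^1z_{\theta^*+t\Delta}^{-s-1}\,dt .$$

On $\Theta$ we have $c\le\rho z_\theta\le C$ and $|\nabla_\omega\log z_\theta|\le C\rho^{1/2}$. Both functions therefore satisfy

$$c\rho\le b\le C\rho,\qquad|\nabla b|\le C\rho^{3/2}. \tag{2}$$

For a direction $v$, set $M_b(v)=T(z_vb)-v_\tau K^{-1}$.

**Lemma 5 (Population gradient).** *For every direction $v$,*

$$\langle\nabla F(\theta),v\rangle=\tfrac12\langle M_{b_1}(v),M_{b_2}(\Delta)\rangle .$$

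When $v=\Delta$, the functions $z_\Delta b_1$ and $z_\Delta b_2$ have the same sign at every frequency. The next lemma turns this agreement into a matrix inequality.

**Lemma 6 (The sign survives sampling).** *For all $b,b'\in\{b_1,b_2\}$ and every direction $v$,*

$$\langle M_b(v),M_{b'}(v)\rangle\ge c\|v\|_n^2,\qquad\|M_b(v)\|_F\le C\|v\|_n .$$

The proof depends on the dimension. When $d\ge5$, the information about both $\alpha$ and $B$ lies at frequencies of order $\Lambda$, where Lemma 4 applies. When $d\le4$, the information about $\alpha$ lies at lower frequencies, which may be strongly mixed. However, changing $\alpha$ moves the whole spectrum in one direction, so mixing cannot reverse its sign.

### 3.3 Likelihood landscape

Combining the last two lemmas gives our main inequality.

**Theorem 1 (Population landscape).** *There are constants $0<\kappa\le L$, depending only on $(d,\nu,p,\Theta)$, such that for every regular design with $n\ge n_0$, every $\theta\in\Theta$ and every direction $v$,*

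$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\kappa\|\theta-\theta^*\|_n^2,\qquad|\langle\nabla F(\theta),v\rangle|\le L\|\theta-\theta^*\|_n\|v\|_n .$$

*In particular, $\theta^*$ is the only stationary point of $F$ in $\Theta$.*

The fluctuations of the observed loss are controlled by the same norm.

**Lemma 7.** *There is a random variable $Z\ge0$ with $\mathbb EZ^2\le C/R$ such that, for all $\theta\in\Theta$ and all $v$,*

$$|\langle\nabla(\widehat F-F)(\theta),v\rangle|\le Z\|v\|_n,\qquad|\nabla^2(\widehat F-F)(\theta)[v,v]|\le\frac{Z}{\sqrt J}\|v\|_n^2 .$$

**Theorem 2 (Unique stationary point of the marginal likelihood).** *For every regular design with $n\ge n_0$, each stationary point $\theta$ of $\widehat F$ satisfies $\|\theta-\theta^*\|_n\le Z/\kappa$. With probability at least $1-C/(RJ)$, the function $\widehat F$ has exactly one stationary point in $\Theta$, namely its global minimizer.*

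For $d\ge4$ we have $J\to\infty$, so this probability tends to one even when $R=1$.

### 3.4 Convergence of SGD

Now let $n$ be the batch size, and let $\widehat F_t$ be the loss of batch $t$ with $R=1$. As in Chen et al. (2022), we scale the blocks of the gradient separately.

> **Algorithm 1: Minibatch projected SGD for Matérn hyperparameters**
>
> **Input:** any $\theta_0\in\Theta$ and step sizes $\eta_t$.
>
> For $t=0,1,2,\dots$:
> 1. Select a batch of $n$ inputs, independently of all responses.
> 2. Compute $G_t=\big(n^{-1}\partial_\tau\widehat F_t,\ J^{-1}\partial_\alpha\widehat F_t,\ N^{-1}\nabla_B\widehat F_t\big)$ at $\theta_t$.
> 3. Let $\theta_{t+1}$ be the projection of $\theta_t-\eta_tG_t$ onto $\Theta$ in the norm $\|\cdot\|_n$.

**Corollary 1 (Finite-time convergence).** *Condition on the inputs of all batches, and suppose each batch is a regular design with $n\ge n_0$.*

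*(a) Let $\eta_t=\kappa/(4L^2)$. Under arbitrary dependence between the responses of different batches,*

$$\mathbb E\|\theta_t-\theta^*\|_n^2\le\Big(1-\frac{\kappa^2}{8L^2}\Big)^t\|\theta_0-\theta^*\|_n^2+C .$$

*(b) Let $\eta_t=2/[\kappa(t+t_0)]$ with $t_0=2L^2/\kappa^2$. If the batches come from independent realizations, then*

$$\mathbb E\|\theta_t-\theta^*\|_n^2\le\frac{t_0^2\|\theta_0-\theta^*\|_n^2}{(t+t_0)^2}+\frac{C}{t+t_0}.$$

Part (a) covers full-batch gradient descent and random minibatches of one dataset. For inputs drawn from $p$, Lemma 1 and a union bound give regularity of polynomially many batches. After $O(\log n)$ steps, the mean squared errors have the following orders.

| Parameter | Mean squared error |
|---|---|
| $\tau$ | $n^{-1}$ |
| $B$ | $n^{-d/(2\nu+d)}$ |
| $\alpha$, for $d\ge5$ | $n^{-(d-4)/(2\nu+d)}$ |
| $\alpha$, for $d=4$ | $1/\log n$ |

The signal variance and the lengthscale matrix are Lipschitz functions of $(\alpha,B)$ on $\Theta$, so they inherit the rate of $\alpha$. Part (b) recovers all parameters in every dimension with a fixed batch size.

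## 4 Impossibility results

The distinction at $d=4$ is statistical, and no algorithm can avoid it.

**Proposition 1 (Optimality of the rates).** *For a regular design, if $\theta,\theta'\in\Theta$ satisfy $\|\theta-\theta'\|_n^2\le1/(LR)$, then the corresponding laws of $(y_1,\dots,y_R)$ are within total variation distance $1/2$.*

Suppose that $\Theta$ contains a segment in each of the three block directions. Le Cam's two-point method then gives minimax lower bounds of order $1/(Rn)$, $1/(RN)$ and $1/(RJ)$ for the squared errors in $\tau$, $B$ and $\alpha$. These match Theorem 2. For $d\le3$, one realization on a bounded domain cannot determine the overall lengthscale, as shown by Zhang (2004).

We next make Example 1 precise. A large number of observations cannot replace regularity of the design.

**Theorem 3 (A suboptimal local minimum).** *Let $d=1$ and $\nu=3/2$. There exist $\Theta$ and $\theta^*\in\Theta$ such that, for every $n\ge15$, some design of $n$ inputs in $[0,1]$ gives $F$ a local minimizer $\theta'$ in the interior of $\Theta$ with $F(\theta')>F(\theta^*)$.*

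## 5 Conclusions

For sufficiently dense regular designs, gradient methods learn Matérn hyperparameters from any starting point at the best rates the data allow. Each frequency pushes its own linear predictor toward the truth, and regular sampling mixes frequencies too little to undo this effect. Uneven sampling can undo it. Explicit bounds on $n_0$, unknown smoothness and the squared exponential kernel remain open.

## A Additional related work

Multimodality of GP likelihoods has been debated since Warnes and Ripley (1987) and Mardia and Watkins (1989); see also Stein (1999). Favorable landscapes are known in more structured settings. Åström and Söderström (1974) treat the limiting likelihood of ARMA models, which include the noisy exponential kernel on a one-dimensional grid. Zwiernik et al. (2017) treat covariance matrices that are linear in their parameters. The closest algorithmic work is that of Chen et al. (2022), whose parameters also enter linearly.

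On the statistical side, Zhang (2004) showed that variance and lengthscale cannot be separated on a bounded domain when $d\le3$. Anderes (2010) separated them for $d>4$ using increments, and Bolin and Kirchner (2023) treated $d=4$. Tang et al. (2021) studied maximum likelihood with noise for $d\le3$ and a fixed lengthscale. Under assumptions on the eigenvalues of the kernel matrix, they obtained rates that agree with ours for $\tau$ and scalar $B$. Theorem 2 applies to every stationary point, with all parameters fitted jointly.

Several ingredients are borrowed. The sign argument and its passage to SGD follow Zilberstein et al. (2026), and Nagarajan and Panageas (2020) used a related monotonicity argument for truncated mixtures. The frequency-domain picture is due to Whittle (1953). The function $w$ is a ridge leverage function, and we bound it by the test-function method of Avron et al. (2017). Commutator estimates like that of Lemma 4 are customary in Szegő limit theorems (Laptev and Safarov, 1996). Kaufman and Shaby (2013) used monotonicity in $\alpha$ to prove consistency results.

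## B Omitted proofs

Define $V:L^2(\mathbb R^d)\to\mathbb C^n$ by $Vh=\int h(\omega)a_\omega\,d\omega$. Then $VV^*=T(1)\preceq I$, so $V$ is a contraction. The operator $W=V^*V$ has integral kernel $a_\omega^*a_{\omega'}$. We write $\|\cdot\|_F$ also for the Hilbert–Schmidt norm.

### Proof of Lemma 1

Work in $L^2(\rho(\xi/\Lambda)^s\,d\xi)$. Since $2s>d$, the functions $e^{i\xi^\top x_j}$ have norm at most $C\sqrt N$. They are independent with mean $\hat p$, so $\mathbb E\|\hat\mu-\hat p\|\le C\sqrt{N/n}$. For large $n$, this is at most $\frac12(\log n)^{-1/2}$. Changing one input changes the norm by at most $C\sqrt N/n$. McDiarmid's inequality with deviation $\frac12(\log n)^{-1/2}$ gives the claim. ∎

### Proof of Lemma 2

Since $K\succeq\tau I$, we have $w\le nf/\tau\le Cn\rho^s$.

For the constant bound, choose a Schwartz function $\psi$ with $\int e^{i\xi^\top x}\psi(\xi)\,d\xi=1$ for all $x\in[0,1]^d$. Then $e_\omega=\int\psi(\omega'-\omega)e_{\omega'}\,d\omega'$. Hence $a_\omega=Vh$ for

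$$h(\omega')=\psi(\omega'-\omega)\sqrt{f(\omega)/f(\omega')}.$$

Using $1+|\omega+\xi|^2\le2(1+|\omega|^2)(1+|\xi|^2)$, we obtain

$$w(\omega)\le\|h\|^2\le C\int|\psi(\xi)|^2(1+|\xi|^2)^s\,d\xi\le C.$$

For $j=0,1,2$, splitting the integral at $|\omega|=\Lambda$ now gives

$$\int\rho^jw\le C\int_{|\omega|\le\Lambda}\rho^j+C\Lambda^{d-2j}.$$

This is at most $CN$ for $j=0$ and at most $CJ$ for $j=2$. For $j=1$ and $d=1,2,3,4$, it is of order $1$, $\log\Lambda$, $\Lambda$ and $\Lambda^2$, respectively. Each of these is $o(\sqrt{NJ})$. ∎

### Proof of Lemma 3

Let $\Omega$ be the ball of radius $\lambda$, and set

$$\Psi=\frac1{n|\Omega|}\int_\Omega e_\omega e_\omega^*\,d\omega .$$

This is $1/n$ times the Gram matrix of the unit vectors $\phi(x_j)$, where $\phi(x)=|\Omega|^{-1/2}e^{i\omega^\top x}\in L^2(\Omega)$.

We have $\|\phi(x)-\phi(x')\|\le\lambda|x-x'|$. Take a $1/(2\lambda)$-net of the cube with $k_0\le C\lambda^d$ points. Each $\phi(x_j)$ is within $1/2$ of the span of the corresponding $k_0$ vectors. The $k_0$ largest eigenvalues of $\Psi$ therefore sum to at least $3/4$. Among them, those that are at least $1/(4k_0)$ sum to at least $1/2$.

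By regularity and Plancherel's theorem,

$$\operatorname{tr}\Psi^2=\frac1{|\Omega|^2}\iint_{\Omega\times\Omega}|\hat\mu(\omega'-\omega)|^2\le\frac1{|\Omega|}\int_{|\xi|\le2\Lambda}|\hat\mu|^2\le C\lambda^{-d}.$$

By Cauchy–Schwarz, the number $k$ of eigenvalues that are at least $1/(4k_0)$ satisfies $k\ge c\lambda^d$.

Write $K=K_{\rm lo}+K_{\rm hi}+\tau I$, where the first two terms integrate $f e_\omega e_\omega^*$ over $\Omega$ and its complement. The three terms obey the following bounds.

- Since $K_{\rm lo}\succeq c\lambda^{-2s}n|\Omega|\Psi$, its quadratic form is at least $cn\lambda^{-2s}$ on the unit vectors of a $k$-dimensional subspace.
- Since $\operatorname{tr}K_{\rm hi}\le Cn\lambda^{d-2s}$, at most $k/2$ of its eigenvalues exceed $2\operatorname{tr}(K_{\rm hi})/k\le Cn\lambda^{-2s}$.
- Since $\lambda\le\Lambda$, we have $\tau\le Cn\lambda^{-2s}$.

Intersecting subspaces gives $K_{\rm lo}\ge cK$ as quadratic forms on a subspace of dimension at least $k/2$. As $T(\mathbf 1_\Omega)=K^{-1/2}K_{\rm lo}K^{-1/2}$, the first claim follows from the Courant–Fischer theorem.

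Taking $\lambda=\Lambda$ gives $\int q=\|T(1)\|_F^2\ge cN$. Moreover, $T(\rho)\succeq(2\lambda^2)^{-1}T(\mathbf 1_\Omega)$ for every $\lambda\in[1,\Lambda]$. Thus the $j$th largest eigenvalue of $T(\rho)$ is at least $cj^{-2/d}$ for $j\le cN$. Summing squares gives $\|T(\rho)\|_F^2\ge cJ$. ∎

### Proof of Lemma 4

View $u$ as a multiplication operator and write $[u,W]=uW-Wu$. Then $\mathcal E(u)=\|[u,W]\|_F^2$. Fix $\varepsilon\in(0,1)$.

*Removing low frequencies.* Let $\Pi$ be multiplication by $\mathbf 1\{|\omega|>\varepsilon\Lambda\}$. Put $\Phi=K^{1/2}V$, so that $K=\Phi\Phi^*+\tau I$ and $W=\Phi^*K^{-1}\Phi$. Define

$$K_1=\Phi\Pi\Phi^*+\tau I,\qquad G=\Pi\Phi^*\Phi\Pi,\qquad W_1=\Pi\Phi^*K_1^{-1}\Phi\Pi=I-\tau(G+\tau I)^{-1}.$$

Let $m=\int_{|\omega|\le\varepsilon\Lambda}w$, which is at most $C\varepsilon^dN$ by Lemma 2. Since $q\le w$, we have $\|W-\Pi W\Pi\|_F^2\le2m$.

The operator $W_1-\Pi W\Pi=\Pi\Phi^*(K_1^{-1}-K^{-1})\Phi\Pi$ lies between $0$ and $I$. Its squared Hilbert–Schmidt norm is thus at most its trace, which is at most

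$$\operatorname{tr}\big((K_1^{-1}-K^{-1})K_1\big)=\operatorname{tr}\big(K^{-1}(K-K_1)\big)=m.$$

Because $|u|\le1$, it follows that $\|[u,W-W_1]\|_F^2\le C\varepsilon^dN$.

*The remaining commutator.* The identity

$$[u,W_1]=\tau(G+\tau I)^{-1}[u,G](G+\tau I)^{-1}$$

gives $\|[u,W_1]\|_F\le\tau^{-1}\|[u,G]\|_F$. The kernel of $G$ is $\sqrt{\varphi(\omega)\varphi(\omega')}\,\hat\mu(\omega'-\omega)$, where

$$\varphi(\omega)=nf(\omega)\mathbf 1\{|\omega|>\varepsilon\Lambda\}\le C_\varepsilon\,\rho(\omega/\Lambda)^s .$$

One of $|\omega|$ and $|\omega+\xi|$ is at least $|\xi|/2$. Hence $\int\varphi(\omega)\varphi(\omega+\xi)\,d\omega\le C_\varepsilon N\rho(\xi/\Lambda)^s$. Using regularity,

$$\begin{aligned}\|[u,G]\|_F^2&\le C_\varepsilon N\int|\hat\mu(\xi)|^2\min\{4,|\xi|^2/\Lambda^2\}\,\rho(\xi/\Lambda)^s\,d\xi\\&\le C_\varepsilon N\Big(\frac1{\log n}+\int|\hat p(\xi)|^2\min\{4,|\xi|^2/\Lambda^2\}\,d\xi\Big).\end{aligned}$$

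The last integral tends to zero by dominated convergence. Therefore $\mathcal E(u)/N\le C\varepsilon^d+C_\varepsilon\,o(1)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Lemma 5

Let $\dot K$ be the derivative of $K_\theta$ in direction $v$. Then

$$\langle\nabla F(\theta),v\rangle=\tfrac12\operatorname{tr}\big(K^{-1}\dot KK^{-1}(K-K_*)\big).$$

The derivative of $f_\theta$ in direction $v$ is $-z_vb_1f$. The fundamental theorem of calculus gives $f_{\theta^*}-f=z_\Delta b_2f$. Hence

$$K^{-1/2}\dot KK^{-1/2}=-M_{b_1}(v),\qquad K^{-1/2}(K_*-K)K^{-1/2}=M_{b_2}(\Delta). \tag{3}$$

Substituting proves the lemma. ∎

### Proof of Lemma 6

Write $g=z_vb$, $h=z_vb'$ and $D^2=Jv_\alpha^2+N\|v_B\|_F^2$. By (2), both $|g|$ and $|h|$ are at most $C(|v_\alpha|\rho+\|v_B\|_F)$. Lemma 2 gives

$$\int g^2w+\int h^2w\le CD^2. \tag{4}$$

Together with (1) and $\|K^{-1}\|_F^2\le n/\tau^2$, this proves the upper bound. For the lower bound, we first show that

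$$\langle T(g),T(h)\rangle\ge cD^2. \tag{5}$$

*Step 1: either $d\ge5$ or $v_\alpha=0$.* Let $\delta=\|v_B\|_F+|v_\alpha|/\Lambda^2$. In this case $D^2\le N\delta^2$, and we may assume $\delta>0$. By symmetry of $P$ and Cauchy–Schwarz,

$$\begin{aligned}\langle T(g),T(h)\rangle&=\int ghq-\frac12\iint(g(\omega)-g(\omega'))(h(\omega)-h(\omega'))\,dP\\&\ge\int z_v^2\,bb'q-\frac12\sqrt{\mathcal E(g)\mathcal E(h)}.\end{aligned} \tag{6}$$

We begin with the first term. Lemma 3 gives $\int q\ge c_1N$. By Lemma 2, there is a constant $A\ge1$ such that $\{|\omega|>A\Lambda\}$ has $q$-mass at most $c_1N/3$. Consider the polynomial

$$Q(\xi)=\frac{z_v(\Lambda\xi)}{\delta\Lambda^2}=\frac{v_\alpha/\Lambda^2+\xi^\top v_B\xi}{\delta}.$$

It belongs to a fixed compact set of nonzero polynomials. The volume of $\{|\xi|\le A:|Q(\xi)|\le\eta\}$ tends to zero with $\eta$, uniformly over this set. Otherwise, a convergent subsequence would yield a nonzero polynomial vanishing on a set of positive volume.

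Since $q\le C$, we can choose a constant $\eta>0$ so that $\{|\omega|\le A\Lambda:|z_v(\omega)|\le\eta\delta\Lambda^2\}$ has $q$-mass at most $c_1N/3$. The rest of the ball has $q$-mass at least $c_1N/3$, and there $bb'\ge c\Lambda^{-4}$. Therefore $\int z_v^2bb'q\ge cN\delta^2$.

For the second term, fix $\varepsilon\in(0,1)$. Let $\zeta$ be a $1/(\varepsilon\Lambda)$-Lipschitz function with values in $[0,1]$, equal to zero for $|\omega|\le\varepsilon\Lambda$ and to one for $|\omega|\ge2\varepsilon\Lambda$. By (2), the function $\zeta g$ is bounded by $C_\varepsilon\delta$ and has Lipschitz constant at most $C_\varepsilon\delta/\Lambda$. Lemma 4 gives $\mathcal E(\zeta g)\le C_\varepsilon\delta^2o(N)$. Also,

$$\mathcal E((1-\zeta)g)\le4\int_{|\omega|\le2\varepsilon\Lambda}g^2w\le C\|v_B\|_F^2(\varepsilon\Lambda)^d+Cv_\alpha^2\int_{|\omega|\le2\varepsilon\Lambda}\rho^2\le C\varepsilon N\delta^2 .$$

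In the last step, either $v_\alpha=0$, or $d\ge5$ and the integral is at most $C(\varepsilon\Lambda)^{d-4}$. Since $\varepsilon$ is arbitrary, $\mathcal E(g)=o(N\delta^2)$. The same holds for $h$, so (6) implies (5).

*Step 2: $d\le4$.* Split $g=g_\alpha+g_B$, where $g_\alpha=v_\alpha b$, and split $h$ in the same way. Step 1 gives $\langle T(g_B),T(h_B)\rangle\ge cN\|v_B\|_F^2$. Since $P$ is nonnegative, (2) and Lemma 3 give

$$\langle T(g_\alpha),T(h_\alpha)\rangle=v_\alpha^2\iint b(\omega)b'(\omega')\,dP\ge cv_\alpha^2\|T(\rho)\|_F^2\ge cJv_\alpha^2 .$$

By Lemma 2, each cross term has absolute value at most

$$C|v_\alpha|\|v_B\|_F\int\rho w=o(D^2).$$

This proves (5) in every dimension.

*Step 3: the noise variance.* By Cauchy–Schwarz and (4),

$$|\langle T(g),K^{-1}\rangle|\le\tau^{-1}\int|g|w\le CD\sqrt N,$$

and likewise for $h$. Since $\operatorname{tr}K\le Cn$, Jensen's inequality gives $\|K^{-1}\|_F^2\ge cn$. Hence

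$$\langle M_b(v),M_{b'}(v)\rangle\ge cD^2+cn\,v_\tau^2-C\sqrt N\,|v_\tau|D .$$

The last term is absorbed because $N=o(n)$. ∎

### Proof of Theorem 1

The first inequality follows from Lemmas 5 and 6 with $v=\Delta$. The second follows from the same lemmas and Cauchy–Schwarz, and it shows that $\nabla F(\theta^*)=0$. Any stationary point satisfies $\langle\nabla F(\theta),\Delta\rangle\le0$, which forces $\Delta=0$. ∎

### Proof of Lemma 7

Choose orthonormal coordinates $\theta^1,\dots,\theta^m$ that respect the three blocks. Set $\gamma_i=\sqrt n$, $\sqrt J$ or $\sqrt N$ according to whether coordinate $i$ belongs to $\tau$, $\alpha$ or $B$. Cover $\Theta$ by finitely many closed cubes contained in the open set of all parameters. Lemma 2 and the bound $K_*\preceq CK_\theta$ hold on these cubes as well.

Let $\beta$ be a nonzero multi-index of order at most $m+2$, and consider $K^{-1/2}(\partial^\beta K)K^{-1/2}$. If $\beta$ involves $\tau$, this matrix is $K^{-1}$ or zero. Otherwise it is $T(\partial^\beta f/f)$. The function $|\partial^\beta f/f|$ is at most $C$, and at most $C\rho$ if $\beta$ involves $\alpha$. By (1) and Lemma 2, the matrix has operator norm at most $C$, and Frobenius norm at most $C\gamma_i$ for every coordinate $i$ involved in $\beta$.

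By the product rule, $K^{1/2}\partial^\beta(K^{-1})K^{1/2}$ is a signed sum of boundedly many products of such matrices. In each product, some factor involves $i$. Since $K_*\preceq CK$,

$$\big\|K_*^{1/2}\,\partial^\beta(K^{-1})\,K_*^{1/2}\big\|_F\le C\gamma_i .$$

The variance formula for Gaussian quadratic forms now gives $\mathbb E|\partial^\beta(\widehat F-F)|^2\le C\gamma_i^2/R$.

On a fixed cube in $\mathbb R^m$, the Sobolev inequality bounds $\sup|h|^2$ by $C\sum_{|\beta|\le m}\int|\partial^\beta h|^2$. Applying it to the first and second derivatives of $\widehat F-F$ shows that

$$Z_0=\max_{i,j}\ \sup_\Theta\ \frac{|\partial_i(\widehat F-F)|+|\partial_i\partial_j(\widehat F-F)|}{\gamma_i}$$

satisfies $\mathbb EZ_0^2\le C/R$. Finally, $\sum_i\gamma_i|v_i|\le\sqrt m\|v\|_n$ and $\sum_j|v_j|\le\sqrt{m/J}\,\|v\|_n$. Take $Z=mZ_0$. ∎

### Proof of Theorem 2

At a stationary point of $\widehat F$, Theorem 1 and Lemma 7 give

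$$0\ge\langle\nabla\widehat F(\theta),\Delta\rangle\ge\kappa\|\Delta\|_n^2-Z\|\Delta\|_n .$$

All stationary points therefore lie in the convex set $\mathcal B=\{\theta\in\Theta:\|\theta-\theta^*\|_n\le Z/\kappa\}$.

We next bound the Hessian on $\mathcal B$. Let

$$X=M_{b_1}(v),\qquad E=M_{b_2}(\Delta),\qquad Y=T\big(s(s+1)z_v^2/z_\theta^2\big).$$

The matrix $Y$ is the whitened second derivative of $K_\theta$ in direction $v$. Differentiating twice and using (3),

$$\nabla^2F(\theta)[v,v]=\tfrac12\|X\|_F^2+\operatorname{tr}(X^2E)-\tfrac12\operatorname{tr}(YE).$$

Lemma 6 gives $c\|v\|_n\le\|X\|_F\le C\|v\|_n$ and $\|E\|_F\le C\|\Delta\|_n$. Since $|z_\Delta b_2|\le C|\Delta|$, we have $\|E\|_{\rm op}\le C|\Delta|\le C\|\Delta\|_n/\sqrt J$. Since $z_v^2/z_\theta^2\le C|v|\,|z_vb_1|$, inequalities (1) and (4) give $\|Y\|_F\le C\|v\|_n^2/\sqrt J$. Adding the fluctuation bound of Lemma 7, we find that on $\mathcal B$,

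$$\nabla^2\widehat F(\theta)[v,v]\ge\big(c-CZ/\sqrt J\big)\|v\|_n^2 .$$

By Markov's inequality applied to $Z^2$, the coefficient is positive with probability at least $1-C/(RJ)$. On this event, any distinct $\theta,\theta'\in\mathcal B$ satisfy $\langle\nabla\widehat F(\theta)-\nabla\widehat F(\theta'),\theta-\theta'\rangle>0$, so they cannot both be stationary. A global minimizer exists by compactness and is stationary. ∎

### Proof of Corollary 1

Let $r_t=\|\theta_t-\theta^*\|_n$, and let $Z_t$ be the variable of Lemma 7 for batch $t$. The vector $G_t$ is the gradient of $\widehat F_t$ in the inner product of $\|\cdot\|_n$, and the projection is nonexpansive in that norm.

(a) Lemma 7 is uniform in $\theta$, so it applies at $\theta_t$ even if $\theta_t$ depends on the current responses. With Theorem 1, it gives

$$\begin{aligned}r_{t+1}^2&\le r_t^2-2\eta(\kappa r_t^2-Z_tr_t)+\eta^2(Lr_t+Z_t)^2\\&\le(1-\eta\kappa+2\eta^2L^2)\,r_t^2+(\eta/\kappa+2\eta^2)Z_t^2 .\end{aligned}$$

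For $\eta=\kappa/(4L^2)$, the first coefficient equals $1-\kappa^2/(8L^2)$. Take expectations, use $\mathbb EZ_t^2\le C$, and sum the geometric series.

(b) The gradient is now conditionally unbiased, with conditional variance at most $\mathbb EZ_t^2$. Put $u=t+t_0\ge2$. Since $\eta_t\le\kappa/L^2$,

$$\mathbb Er_{t+1}^2\le(1-2\kappa\eta_t+L^2\eta_t^2)\,\mathbb Er_t^2+C\eta_t^2\le\Big(1-\frac2u\Big)\mathbb Er_t^2+\frac{C'}{u^2}.$$

The bound $\mathbb Er_t^2\le t_0^2r_0^2/u^2+C'/u$ follows by induction, using $(u-2)/u^3\le(u+1)^{-2}$ and $(u-1)/u^2\le(u+1)^{-1}$. ∎

### Proof of Proposition 1

Take $\theta^*=\theta'$. The Kullback–Leibler (KL) divergence between the two laws is $R[F(\theta)-F(\theta^*)]$. Integrating the second inequality of Theorem 1 along the segment bounds it by $RL\|\theta-\theta^*\|_n^2/2\le1/2$. Pinsker's inequality completes the proof. ∎

### Proof of Theorem 3

We use the coordinates $(\sigma^2,\ell,\tau)$, where $\ell^2=B/\alpha$. The kernel is $\sigma^2\mathcal M(|x|/\ell)$, with

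$$\mathcal M(r)=(1+r)e^{-r}=1-r^2/2+O(r^3).$$

The true signal variance is one. The difference $F(\theta)-F(\theta^*)$ is a KL divergence, so it is unchanged by invertible linear transformations of the data.

*Step 1: an idealized experiment.* Let $C_\ell=(\mathcal M(|j-l|/\ell))_{j,l\le12}$ and $\Sigma_\ell=\operatorname{diag}(1,\ell^{-2})\oplus C_\ell$. Define

$$H(\sigma^2,\ell)=\mathrm{KL}\big(\mathcal N(0,\Sigma_{\ell_*})\,\|\,\mathcal N(0,\sigma^2\Sigma_\ell)\big),\qquad h(\ell)=\min_{\sigma^2}H(\sigma^2,\ell).$$

Minimizing explicitly gives $h(\ell)=7\log(\mathrm{AM}/\mathrm{GM})$, where AM and GM are the arithmetic and geometric means of the 14 eigenvalues of $\Sigma_\ell^{-1}\Sigma_{\ell_*}$. Up to a term independent of $\ell$,

$$2h(\ell)=14\log\Big(1+\frac{\ell^2}{\ell_*^2}+\operatorname{tr}(C_\ell^{-1}C_{\ell_*})\Big)-2\log\ell+\log\det C_\ell .$$

As $\ell_*\to0$ we have $C_{\ell_*}\to I$. For each fixed $\ell$, it follows that

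$$2[h(\ell)-h(1)]\longrightarrow26\log\ell+\log\frac{\det C_\ell}{\det C_1}. \tag{7}$$

For large $\ell$, the matrix $C_\ell$ is within $O(\ell^{-3})$ of the matrix with entries $1-(j-l)^2/(2\ell^2)$, which has rank at most three. Nine eigenvalues of $C_\ell$ are therefore $O(\ell^{-3})$, and the others are at most 12. Thus $\det C_\ell=O(\ell^{-27})$, and the limit in (7) is negative at some $\ell_1>1$. Fix $\ell_*<1$ small enough that $h(\ell_1)<h(1)$.

Two eigenvalues of $\Sigma_\ell^{-1}\Sigma_{\ell_*}$ are $1$ and $\ell^2/\ell_*^2$. For $\ell\ge1$, this gives $h(\ell)>0$ and $\mathrm{AM}/\mathrm{GM}\ge(\ell/\ell_*)^{1/7}/14$. We can therefore choose $\ell_2>\ell_1$ with $h(\ell_2)>h(\ell_1)$.

Moreover, $H\to\infty$ as $\sigma^2\to0$ or $\sigma^2\to\infty$, uniformly for $\ell\in[1,\ell_2]$. Hence there are a rectangle $U=[a_0,a_1]\times[1,\ell_2]$, with $a_0>0$, and a number $\gamma>0$ such that

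$$\min_UH\ge\gamma,\qquad\min_{\partial U}H\ge\min_UH+\gamma .$$

Let $\chi(t)=\frac12(t^{-1}+\log t-1)\ge0$. Decrease $\gamma$ so that also $\gamma\le\min\{\chi(1/2),\chi(2)\}$.

*Step 2: realizing the experiment.* Take the inputs $1,\dots,12,A,A+\varepsilon$, and let $g$ denote the noiseless signal. As $A\to\infty$ and $\varepsilon\to0$, the covariance of

$$\Big(g(A),\ \frac{g(A+\varepsilon)-g(A)}{\varepsilon},\ g(1),\dots,g(12)\Big)$$

converges to $\sigma^2\Sigma_\ell$, uniformly on $U$ and at the true parameter. This follows from the expansion of $\mathcal M$ at zero and the decay of $\mathcal M$ and $\mathcal M'$ at infinity. Fix $A>12$ and $\varepsilon$ so that the noiseless divergence is within $\gamma/6$ of $H$ on $U$.

*Step 3: adding noise.* Repeat the input $1$ another $n-14\ge1$ times. Replace the responses at this input by their average and $n-14$ orthonormal contrasts. The contrasts are independent $\mathcal N(0,\tau)$ variables, and they are independent of the other 14 observations. Those 14 observations have the noiseless covariance plus a diagonal matrix of norm at most $\tau$.

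Write $\tau=t\tau^*$. If $\tau^*>0$ is small enough, independently of $n$, then

$$\big|F(\theta)-F(\theta^*)-H(\sigma^2,\ell)-(n-14)\chi(t)\big|\le\gamma/3$$

for all $(\sigma^2,\ell,t)$ in the box $U\times[1/2,2]$.

On this box, $H+(n-14)\chi$ has minimum $\min_UH$, and it is larger by at least $\gamma$ on the boundary. The minimum of $F$ over the box is therefore attained at an interior point $\theta'$. This point is a local minimizer, and $F(\theta')-F(\theta^*)\ge2\gamma/3$.

Finally, divide all inputs and lengthscales by $A+\varepsilon$. This places the design in $[0,1]$ and leaves the covariance matrices unchanged. Let $\Theta$ be any compact convex set of parameters whose interior contains $\theta^*$ and the image of the box. ∎
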